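\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{result}{Main Result}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\h}{\mathfrak h}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\title[Local Factorization of Degenerate Eigenspace Projections]
{Local Factorization of Degenerate Eigenspace Projections:
A Counterexample and the Cost of Repair}
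\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a gapped nearest-neighbor chain with a unique ground state, the ground
state projection is close to a product $BLR$ of positive contractions, where
$L$ and $R$ act on the two sides of a cut and $B$ acts on a window around it.
Ali stated this for every finite degeneracy, with constants independent of the
local Hilbert spaces. We show that it fails for two-fold degeneracy when the
local dimension is infinite or may grow with the length of the chain: the error
exceeds an absolute constant even if $B$ acts on all sites but the two ends.
We then determine what it costs to restore the statement. For interactions of
norm at most one whose commutators with the on-site terms are uniformly
bounded, gap $\Delta$, and any $\kappa>4/\Delta$, accuracy $\varepsilon$ is
attained by positive factors with a window of width
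$\mc O(\log(1/\varepsilon))$ and $\norm B=\mc O(\varepsilon^{-\kappa})$,
uniformly in the length, the degeneracy and the local dimension. For
$\Delta<1$, no such uniform statement with self-adjoint factors holds with an
exponent below $4/\Delta-4$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a gapped Hamiltonian with bounded nearest-neighbor interactions on a
chain of $d$ sites, and let $P$ be the orthogonal projection onto its lowest
eigenspace, the \emph{ground state projection} (GSP). For a unique ground state,
Hastings \cite{Hastings07} showed that at every cut $j\,|\,j+1$
\begin{align}\label{eq:hastings}
    \norm{P-BLR}\leq C\e^{-cl},
\end{align}
where $L$, $R$ and $B$ are positive contractions acting to the left of the cut,
to the right of it, and within distance $l$ of it. The constants depend only on
the gap and the interaction strength. They involve neither $d$ nor the
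dimension of a site, which makes \eqref{eq:hastings} attractive for
differential operators, where that dimension is infinite.

Does \eqref{eq:hastings} need a unique ground state? The Main Result of Ali
\cite[Section~2.1]{Ali} asserts that it does not. It states
\eqref{eq:hastings} for the normalized projection $P_0=P/N$, for any finite
degeneracy $N$, separable local spaces and unbounded on-site terms.

The \textbf{contribution} of this work is to show that this assertion is false
already for $N=2$, and to find how much of it can be kept. Everything survives
except the bound $\norm B\leq1$. In the worst case $\norm B$ must grow as a
power of the inverse accuracy, and we determine that power up to an additive
constant: it is four times the ratio of the interaction strength to the gap.

\subsection{Operator Supports and Ranks}
Let $\mc H=\bigotimes_{j=1}^d\mc H_j$ with separable complex Hilbert spaces
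$\mc H_j$, and write $[i,j]=\{i,\ldots,j\}$. An operator is \emph{supported on}
a set of sites if it acts as the identity on all other factors. Norms of
operators are operator norms, and $\one(X>x)$, $\one(|X|\leq x)$, etc.\ are
spectral projections of a self-adjoint operator $X$.

We call bounded operators $(B,L,R)$ an \emph{admissible triple} at the cut
$j\in[1,d-1]$ if $L$ is supported on $[1,j]$, $R$ on $[j+1,d]$, and $B$ on
$[2,d-1]$. Our lower bounds concern admissible triples, so they allow any
window that misses the two ends. If $B$ is supported on $[j-l,j+l]$ and
$\dim\mc H_i\leq n$, then $BLR$ is a sum of at most $n^{2l}$ products across
the cut. This is how \eqref{eq:hastings} bounds hierarchical tensor ranks.

\subsection{Contribution}

\subsubsection*{Previous Work}
The estimate \eqref{eq:hastings} was extended to higher-dimensional lattices in
\cite{HMNS} and to infinite volume in \cite{Matsui,Ukai}. It is a main tool in
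\cite{DFC}. All of these assume that the lowest eigenvalue is simple (in the
GNS representation, in infinite volume). The variant in \cite{Levin} assumes
this within a symmetry sector. We know of no statement for general degenerate
chains other than \cite{Ali}, and of no earlier counterexample.

Several results point in the positive direction. For frustration-free chains
that are gapped on every interval, \eqref{eq:hastings} holds for any
degeneracy, with local GSPs as factors; this follows from the merge property in
\cite[Section~3]{AAG}. Every gapped Hamiltonian with bounded local terms is a
sum of quasi-local terms that preserve the ground space, approximately
\cite{Hastings06} or exactly. For a unique ground state the terms can be made to
annihilate it \cite[Appendix~D]{Kitaev}. Polynomial methods give rank bounds
without a factorization, for ground states \cite{AKLV}, degenerate ground
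spaces \cite{ALVV} and linear equations \cite{GMSU}, with constants that depend
on the local dimension. Large local dimension was used against a generalized
area law in \cite{AHLNSV}.

\subsubsection*{This Work}\leavevmode
\begin{enumerate}[label=(\roman*)]
    \item We construct uniformly gapped chains, of local dimension exponential
    in $d$, with two ground states and a mixed state of higher energy. The
    latter has \emph{exactly} the marginal of one ground state on $[1,d-1]$ and
    that of the other on $[2,d]$. This excludes \eqref{eq:hastings}, and also
    every frustration-free parent Hamiltonian with terms on proper subintervals.
    \item By coupling two such chains of larger degeneracy weakly across the
    cut, we bound from below the norms in any self-adjoint factorization.
    \item We prove a factorization for every degeneracy whose norm exponent
    exceeds that lower bound by at most $4$, plus an arbitrarily small amount.
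\end{enumerate}

Several tools are borrowed. Deducing a gap from the angle between neighboring
projections is the method of \cite{FNW}. Obtaining such angles from finite
geometries goes back to Garland \cite{Garland}, see also \cite{DJ,Kassabov}.
The iteration in (ii) resembles the ladder proof of nonlocality \cite{Ladder}.
The proof of (iii) uses the filtering scheme of \cite{Hastings07,HMNS,Ali},
with exponential weights suggested by imaginary-time evolution \cite{Araki}.

\subsection*{Outline}
Section~\ref{sec:result} states the result and discusses its consequences and
limits. Section~\ref{sec:proof} gives the constructions and proves the three
theorems. The lemmas are proved in Appendix~\ref{app}.

\section{Main Result and Discussion}\label{sec:result}

We measure energy in units of the interaction strength.

\begin{assumption}\label{ass}
The Hamiltonian is $H=\sum_{j=1}^dh_j+\sum_{j=1}^{d-1}\Phi_j$, with domain
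$\mc D(H)=\bigcap_j\mc D(h_j)$.
\begin{enumerate}
    \item (On-Site Terms). Each $h_j$ is self-adjoint, bounded below and
    supported on $\{j\}$.
    \item (Interactions). Each $\Phi_j$ is self-adjoint and supported on
    $\{j,j+1\}$, and $\norm{\Phi_j}\leq1$.
    \item (Commutators). For $i\in\{j,j+1\}$, the operator $\Phi_j$ preserves
    $\mc D(h_i)$ and $\norm{[h_i,\Phi_j]}\leq2$.
    \item (Gap). The bottom $\lambda_0$ of the spectrum is an eigenvalue of
    finite multiplicity $N$, and $H$ has no spectrum in
    $(\lambda_0,\lambda_0+\Delta)$.
\end{enumerate}
\end{assumption}

This is the setting of \cite[Assumption~3.1]{Ali} with $J=1$. The constant $2$
accounts for interior on-site terms being counted twice there. In all our
examples the commutators have norm at most $1$, so they satisfy the hypotheses
of \cite{Ali} as written.

\subsection{Main Result}

\begin{result}[Theorems \ref{thm:counter}, \ref{thm:lower} and \ref{thm:upper}]
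All chains below satisfy Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*)]
    \item For every $d\geq3$ there is a chain with $N=2$, $\Delta=1/2$ and
    $\dim\mc H_j\leq2^{16(d+1)}$ such that every admissible triple of
    contractions, at any cut, satisfies
    \begin{align}\label{eq:counter}
        \norm{P-BLR}\geq2-\sqrt3,\qquad\text{and}\qquad
        \norm{P_0-BLR}\geq\tfrac1{160}\ \text{ if $B,L,R$ are self-adjoint}.
    \end{align}
    The same bounds hold for all $d\geq3$, with $N=2$ and $\Delta=1/6$, for one
    fixed translation-invariant interaction on an infinite-dimensional local
    space.
    \item Let $0<\Delta<1$. There are $c,\varepsilon_0>0$, depending only on
    $\Delta$, such that for every even $d\geq4$ and
    $0<\varepsilon\leq\varepsilon_0$ there is a chain with gap $\Delta$ in which
    every self-adjoint admissible triple at the cut $d/2$ with
    $\norm{P-BLR}\leq\varepsilon$ satisfies
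    \begin{align}\label{eq:lower}
        \norm B\norm L\norm R\geq c\,\varepsilon^{-(2\lceil2/\Delta\rceil-4)}.
    \end{align}
    \item Let $\Delta>0$ and $\kappa>4/\Delta$. There are $C,c>0$, depending
    only on $\Delta$ and $\kappa$, such that for every chain with gap $\Delta$,
    every cut $j$ and every $l\geq1$ there are positive contractions $L$ on
    $[1,j]$ and $R$ on $[j+1,d]$, and a positive $B$ on $[j-l,j+l]\cap[1,d]$,
    with
    \begin{align}\label{eq:upper}
        \norm{P-BLR}\leq C\e^{-cl},\qquad\norm B\leq C\e^{\kappa cl}.
    \end{align}
\end{enumerate}
\end{result}

Taking $d=2l+3$, $j=l+2$ and $l\to\infty$ in (i) contradicts the Main Result of
\cite{Ali}.

\subsection{Implications}

\subsubsection{The Optimal Exponent}
Call $\kappa$ attainable for $\Delta$ if there are a constant $C$ and a function
$l(\varepsilon)$ with the following property. For every $0<\varepsilon<1$, every
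chain satisfying Assumption~\ref{ass} with gap $\Delta$, and every cut, $P$ has
a self-adjoint factorization of accuracy $\varepsilon$ with window radius
$l(\varepsilon)$ and $\norm B\norm L\norm R\leq C\varepsilon^{-\kappa}$. By (ii)
and (iii), the infimum $\kappa_*(\Delta)$ of the attainable exponents satisfies
\begin{align*}
    \frac4\Delta-4\leq\kappa_*(\Delta)\leq\frac4\Delta,\qquad0<\Delta<1.
\end{align*}
The lower bound allows any function $l(\varepsilon)$, while the upper bound
needs only $l(\varepsilon)=\mc O(1+\log(1/\varepsilon))$.

\subsubsection{Hierarchical Ranks}
The rank of $B$ does not depend on its norm. Hence (iii) preserves the
conclusion that, for local dimension $n$, the GSP is within $\varepsilon$ in
operator norm of an operator of rank $n^{\mc O(1+\log(1/\varepsilon))}$ across
any given cut, independently of $d$ and $N$.

\subsubsection{Where Uniqueness Enters}
The second lemma in \cite[Section~3]{Ali} shifts the left part $H_L$ of the
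Hamiltonian so that its expectation in a ground state vanishes. The factor $L$
is then a narrow spectral projection around zero. One shift serves all ground
states only if $PH_LP$ is a multiple of $P$. In the finite-dimensional example
of (i), the two ground states have left energies that differ by $\Delta$ at
every cut. Part (i) shows that no other choice of contractions avoids the
problem. The case $N=1$ is not affected.

\subsubsection{Parent Hamiltonians}
Consider the finite-dimensional chain of (i), with the vectors
$\psi_0,\psi_1,\phi_0$ of Lemma~\ref{lem:chain}. Let $X$ and $Y$ be
self-adjoint, supported on $[1,d-1]$ and $[2,d]$, with $X+Y\geq\Delta'(I-P)$.
Then
\begin{align*}
    \Delta'\leq\inp{\phi_0}{(X+Y)\phi_0}
    =\inp{\psi_0}{X\psi_0}+\inp{\psi_1}{Y\psi_1}\leq\norm{XP}+\norm{YP}.
\end{align*}
So this ground space of a gapped nearest-neighbor chain is not the ground space
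of any frustration-free Hamiltonian whose terms act on proper subintervals,
however long.

\subsubsection{Bounded Local Dimension}
Our examples say nothing against \eqref{eq:hastings} with constants that depend
on a finite local dimension $n$. They do show that, for degenerate chains, such
an estimate can reach accuracy below $1/160$ only for windows of width at least
of order $\log n$. We also do not claim \eqref{eq:lower}, or the second bound in
\eqref{eq:counter}, for factors that are not self-adjoint.

\section{Proof of \eqref{eq:counter}, \eqref{eq:lower} and \eqref{eq:upper}}
\label{sec:proof}

\subsection{The Counterexample}
The construction starts from a row of particles with a built-in capacity $D$.
Up to $D$ particles can have zero energy, and any more cost a fixed amount,
however large $D$ is. We then reward the two ends for holding extra particles,
so that they compete for the last free places.

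Let $q\geq16$ be a prime power and $D\geq3$. Let $\mc X$ be the set of idempotent
$D\times D$ matrices of rank one over $\F_q$, and write $p\perp p'$ if
$pp'=p'p=0$. A \emph{frame} is a tuple $(p_1,\ldots,p_k)\in\mc X^k$ with
$p_i\perp p_{i'}$ for all $i\neq i'$. Its sum $z$ is an idempotent of rank $k$.
Through $p_i\mapsto\ran p_i$, the frames with sum $z$ correspond bijectively to
the ordered decompositions of $\ran z$ into $k$ one-dimensional subspaces.

A \emph{particle} has the Hilbert space $\h=\ell^2(\mc X)$, with standard basis
$(\delta_p)$. For an idempotent $z$ of rank $k$, let $\Omega_z\in\h^{\otimes k}$
be the normalized indicator function of the frames with sum $z$. It is
invariant under permutations of the particles. Put $\Omega=\Omega_I$. Let $\Pi$
be the orthogonal projection of $\h\otimes\h$ onto the span of the $\Omega_z$
with $z$ of rank two, let $\Pi_i$ be its copy on particles $i,i+1$, and set
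\begin{align*}
    K_k=\sum_{i=1}^{k-1}(I-\Pi_i)\qquad\text{on }\h^{\otimes k}.
\end{align*}
Neighboring terms nearly commute, uniformly in $D$.

\begin{lemma}\label{lem:angle}
Let $\Pi_{12}$ be the projection of $\h^{\otimes3}$ onto the span of the
$\Omega_z$ with $z$ of rank three. Then $\norm{\Pi_1\Pi_2-\Pi_{12}}\leq q^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem:gap}
We have $\norm{[\Pi_i,\Pi_{i+1}]}\leq q^{-1/2}$, and every nonzero eigenvalue of
$K_k$ is at least $1-2q^{-1/2}$. The kernel of $K_D$ is spanned by $\Omega$, and
the kernel of $K_k$ is trivial for $k>D$.
\end{lemma}

\begin{example}[A Chain with Two Reservoirs]\label{ex:chain}
Let $d,\nu\geq2$, $D=d+\nu-1$, and
\begin{align}\label{eq:param}
    0<\nu\Delta\leq2(1-2q^{-1/2}).
\end{align}
Each site holds one resident particle. Sites $1$ and $d$ each hold in addition a
\emph{reservoir} $\mc F=\bigoplus_{a=0}^{\nu-1}\h^{\otimes a}$. Thus
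\begin{align*}
    \mc H=\mc F\otimes\h^{\otimes d}\otimes\mc F
    =\bigoplus_{a,b=0}^{\nu-1}\h^{\otimes(a+d+b)}.
\end{align*}
Let $\Phi_j=I-2\Pi$ act on the resident particles of sites $j,j+1$. Let $h_1$
and $h_d$ both be $\bigoplus_a(2K_{a+1}-\Delta a)$, and let all other $h_j$
vanish. Up to an additive constant,
\begin{align}\label{eq:sectors}
    H=\bigoplus_{a,b}\bigl(2K_{a+d+b}+\Delta(\nu-1-a-b)\bigr).
\end{align}
For $0\leq a\leq\nu-1$, let $\psi_a\in\mc H$ be the vector $\Omega$ in the sector
$(a,\nu-1-a)$. For $0\leq a\leq\nu-2$, let $\phi_a\in\mc H\otimes\h$ be the
vector $\Omega$ with $D-1$ particles in the sector $(a,\nu-2-a)$ and the last one
in the auxiliary factor $\h$.
\end{example}

Operators on $\mc H$ always act trivially on the auxiliary factor, so $\phi_a$
describes a mixed state of the chain. Two unit vectors \emph{agree on} a set of
tensor factors if they give the same expectation to every bounded operator
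acting only on those factors.

\begin{lemma}\label{lem:chain}
Example~\ref{ex:chain} satisfies Assumption~\ref{ass} with gap $\Delta$, and
$\psi_0,\ldots,\psi_{\nu-1}$ is an orthonormal basis of its ground space.
Moreover:
\begin{enumerate}[label=(\alph*)]
    \item $\phi_a$ agrees with $\psi_a$ on the chain without its right
    reservoir, and with $\psi_{a+1}$ on the chain without its left reservoir;
    \item $P\phi_a=0$, and the reduced density operator of $\phi_a$ on $\mc H$
    has norm $1/|\mc X|$.
\end{enumerate}
\end{lemma}

The choice $\nu=2$, $q=16$, $\Delta=1/2$ satisfies \eqref{eq:param}. Denote the
resulting Hamiltonian \eqref{eq:sectors} by $H^{(d)}$. Since
$|\mc X|=q^{D-1}(q^D-1)/(q-1)<q^{2D}$, its sites have dimension at most
$|\mc X|(1+|\mc X|)\leq2^{16(d+1)}$. All the $H^{(d)}$ fit into a single
interaction.

\begin{lemma}\label{lem:fixed}
There are a separable Hilbert space $\mc K$ and a self-adjoint contraction
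$\Phi$ on $\mc K\otimes\mc K$ such that, for every $d\geq3$, the chain with
$h_j=0$ and $\Phi_j=\Phi$ satisfies Assumption~\ref{ass} with $\Delta=1/6$. Its
ground space is the image of that of $H^{(d)}$ under a tensor product of
isometries $\mc H_j\to\mc K$.
\end{lemma}

\begin{theorem}\label{thm:counter}
Let $d\geq3$. For $H^{(d)}$ and for the chain of Lemma~\ref{lem:fixed}, every
admissible triple of contractions satisfies \eqref{eq:counter}.
\end{theorem}

\begin{proof}
Write $\phi=\phi_0$. It agrees with $\psi_0$ on $[1,d-1]$ and with $\psi_1$ on
$[2,d]$. The projection $\pi$ onto two empty reservoirs is supported on
$\{1,d\}$ and satisfies $\pi\phi=\phi$ and $\pi P=0$. We use only these facts,
and they carry over under the isometries of Lemma~\ref{lem:fixed}.

For the first bound, let $\varepsilon=\norm{P-BLR}$, which we may assume is at
most $1$, and put $\xi=B^*\phi$. Since $BLL^*B^*$ is supported on $[1,d-1]$,
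\begin{align*}
    \norm{L^*\xi}=\norm{L^*B^*\psi_0}\geq\norm{(BLR)^*\psi_0}\geq1-\varepsilon.
\end{align*}
Using $\psi_1$ we get $\norm{R^*\xi}\geq1-\varepsilon$ in the same way. On the
other hand, $P\phi=0$ gives $\norm{L^*R^*\xi}\leq\varepsilon$. From
$(I-LL^*)(I-RR^*)\geq0$ we obtain
\begin{align*}
    \varepsilon^2\geq\norm{L^*\xi}^2+\norm{R^*\xi}^2-\norm\xi^2
    \geq2(1-\varepsilon)^2-1,
\end{align*}
and hence $\varepsilon\geq2-\sqrt3$.

For the second bound, replace $B$ by $2B$. It suffices to show
$\varepsilon=\norm{P-BLR}\geq1/80$ for self-adjoint factors with $\norm B\leq2$
and $\norm L,\norm R\leq1$. Put
$\gamma=\norm{B\phi}=\norm{B\psi_0}=\norm{B\psi_1}$. Taking adjoints gives
$\norm{\psi_a-LRB\psi_a}\leq\varepsilon$. Hence $\gamma\geq1-\varepsilon$, and
the projections $E=\one(|L|<1/4)$ and $F=\one(|R|<1/4)$ satisfy
\begin{align*}
    \norm{E\phi}=\norm{E\psi_0}\leq\gamma/4+\varepsilon,\qquad
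    \norm{F\phi}=\norm{F\psi_1}\leq\gamma/4+\varepsilon.
\end{align*}
Let $G=(I-E)(I-F)$. Then $I-G\leq E+F$, and $G=LRG'$ with $\norm{G'}\leq16$.
Since $\pi P=0$, we have $\norm{\pi BG}\leq16\varepsilon$. Since $\pi$ commutes
with $B$,
\begin{align*}
    \gamma=\norm{\pi B\phi}\leq\norm{\pi BG}+2\norm{(I-G)\phi}
    \leq16\varepsilon+2\sqrt2\,(\gamma/4+\varepsilon)
    \leq19\varepsilon+3\gamma/4.
\end{align*}
Thus $1-\varepsilon\leq\gamma\leq76\varepsilon$, and $\varepsilon\geq1/77$.
\end{proof}

\subsection{The Lower Bound}
If $\norm B$ may be large, $L$ and $R$ can suppress $\phi_a$ by weighting the
ground states differently. We show that the weight given by $L$ must then drop
by a factor of order $\varepsilon$ each time the left reservoir loses a
particle. To make both $L$ and $R$ pay for $\nu-1$ such steps, we use two chains.
Their inner reservoirs change sides with a small amplitude, so that neither $L$
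nor $R$ can be sure to see a whole chain.

\begin{example}[Two Weakly Coupled Chains]\label{ex:double}
Let $d=2j\geq4$ and $\Delta<1$. Place Example~\ref{ex:chain}, of length $j$, on
$[1,j]$, and its mirror image on $[j+1,d]$. Add a qubit to each of the sites
$j,j+1$, and add the projections $\pi_j,\pi_{j+1}$ onto its state $|1\rangle$ to
$h_j,h_{j+1}$. Let $W$ be the self-adjoint unitary that exchanges the two inner
reservoirs and flips both qubits. With $\alpha=1/(72\nu^2)$, set
\begin{align*}
    U=\cos\alpha\,I+\ii\sin\alpha\,W,\qquad
    \Phi_j=U(h_j+h_{j+1})U^*-(h_j+h_{j+1}).
\end{align*}
Let $\tilde\psi_b$ be the mirror image of $\psi_b$, and define
\begin{align*}
    \Psi_a=U(\psi_a\otimes\tilde\psi_0\otimes|00\rangle),\qquad
    \Xi_a=U(\phi_a\otimes\tilde\psi_0\otimes|00\rangle).
\end{align*}
The unit vectors $\Psi_a'$ and $\Xi_a'$ are defined in the same way with $\ii W$
in place of $U$.
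\end{example}

\begin{lemma}\label{lem:double}
Example~\ref{ex:double} satisfies Assumption~\ref{ass} with gap $\Delta$ and
$N=\nu^2$. Moreover:
\begin{enumerate}[label=(\alph*)]
    \item On $[2,d]$, the vector $\Xi_a$ agrees with $\Psi_{a+1}$, and $\Xi_a'$
    agrees with $\Psi_{a+1}'$. On $[1,j]$, the vector $\Xi_a'$ agrees with
    $\Psi_a'$.
    \item $PX\Psi_a=\inp{\Psi_a}{X\Psi_a}\Psi_a$ for every $X$ supported on
    $[2,d-1]$, and $\norm{PX\Xi_a}\leq\nu|\mc X|^{-1/2}\norm X$ for every $X$
    on $\mc H$.
    \item If $\xi$ is one of the $\Psi_a$ or $\Xi_a$, and $X,Y$ are orthogonal
    projections supported on opposite sides of the cut $j$, then
    \begin{align*}
        \sin\alpha\,\norm{Y\xi'}^2\leq\norm{XY\xi}+\norm{(I-X)\xi'}.
    \end{align*}
\end{enumerate}
\end{lemma}

The operator $B$ cannot tell $\Psi_a$ from $\Xi_{a-1}$, so $LR$ has to separate
them.

\begin{lemma}\label{lem:scales}
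In Example~\ref{ex:double}, let $(B,L,R)$ be a self-adjoint admissible triple at
the cut $j$ with $\norm L,\norm R\leq1$ and $\norm{P-BLR}\leq\varepsilon$.
Suppose $0<\theta<1$ and $\nu|\mc X|^{-1/2}\leq\varepsilon\leq\theta^2$, and put
$\varrho=2\varepsilon/\theta^3$. Then there are numbers
$s_0,\ldots,s_{\nu-1}\geq\theta^2/\norm B$ with
\begin{align*}
    \norm{\one(|LR|<s_a)\Psi_a}\leq2\theta\quad(a\geq0),\qquad
    \norm{\one(|LR|>\varrho s_a)\Xi_{a-1}}\leq2\theta\quad(a\geq1).
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $0<\Delta<1$. There are $c,\varepsilon_0>0$, depending only on $\Delta$,
such that for every even $d\geq4$ and $0<\varepsilon\leq\varepsilon_0$ some
instance of Example~\ref{ex:double} with gap $\Delta$ has the following
property. Every self-adjoint admissible triple at the cut $d/2$ with
$\norm{P-BLR}\leq\varepsilon$ satisfies \eqref{eq:lower}.
\end{theorem}

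\begin{proof}
Take $\nu=\lceil2/\Delta\rceil-1$, so that $\nu\geq2$ and $\nu\Delta<2$. Define
\begin{align*}
    u_0=0,\qquad u_{k+1}=\sqrt{(2\theta+u_k)/\sin\alpha}.
\end{align*}
Each $u_k$ tends to $0$ with $\theta$. Fix $\theta\in(0,1)$, depending only on
$\nu$, with $u_k<1/2$ for all $k\leq2\nu-1$, and put $\varepsilon_0=\theta^2$.
Given $\varepsilon$, take $q$ so large that \eqref{eq:param} holds and
$\nu|\mc X|^{-1/2}\leq\varepsilon$. Rescale the factors so that
$\norm L=\norm R=1$, and apply Lemma~\ref{lem:scales}.

We claim that for $k=0,\ldots,\nu-1$ and $a=\nu-1-k$,
\begin{align}\label{eq:ladder}
    \norm{\one(|L|>\varrho^k)\Psi_a'}\leq u_{2k},\qquad
    \norm{\one(|R|<s_a\varrho^{-k})\Psi_a'}\leq u_{2k+1}.
\end{align}
The first inequality is trivial for $k=0$. To deduce the second from the first,
apply Lemma~\ref{lem:double}(c) to $\Psi_a$ with $X=\one(|L|\leq\varrho^k)$ and
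$Y=\one(|R|<s_a\varrho^{-k})$, noting that $XY\leq\one(|LR|<s_a)$.

Now let $a\geq1$. By Lemma~\ref{lem:double}(a), the second inequality also holds
with $\Xi_{a-1}'$ in place of $\Psi_a'$. Apply Lemma~\ref{lem:double}(c) to
$\Xi_{a-1}$ with $X=\one(|R|\geq s_a\varrho^{-k})$ and
$Y=\one(|L|>\varrho^{k+1})$, noting that $XY\leq\one(|LR|>\varrho s_a)$. This
gives $\norm{Y\Xi_{a-1}'}\leq u_{2k+2}$. As $Y$ is supported on $[1,j]$, we may
replace $\Xi_{a-1}'$ by $\Psi_{a-1}'$. That is the first inequality for $k+1$,
and \eqref{eq:ladder} follows.

The chain and the vector $\Psi_0'$ are invariant under reflection, which
exchanges the roles of $L$ and $R$. For $k=\nu-1$, the second inequality in
\eqref{eq:ladder} and the mirror image of the first give
\begin{align*}
    \norm{\one(|R|<s_0\varrho^{1-\nu})\Psi_0'}<\tfrac12,\qquad
    \norm{\one(|R|>\varrho^{\nu-1})\Psi_0'}<\tfrac12.
\end{align*}
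The two spectral sets therefore cannot cover $\R$, so
$s_0\leq\varrho^{2\nu-2}$. We conclude that
\begin{align*}
    \norm B\geq\theta^2/s_0\geq\theta^2\bigl(\theta^3/(2\varepsilon)\bigr)^{2\nu-2},
\end{align*}
and $2\nu-2=2\lceil2/\Delta\rceil-4$.
\end{proof}

\subsection{The Upper Bound}
Now let $H$ be any chain satisfying Assumption~\ref{ass}, shifted so that
$\lambda_0=0$, and fix a cut $j$. By appending one-dimensional sites, we may
assume that all intervals below lie inside the chain. For an interval $S$, let
$H_S$ be the sum of the terms supported in $S$, and put
$\tau_t^S(A)=\e^{\ii tH_S}A\e^{-\ii tH_S}$ and $\tau_t=\tau_t^{[1,d]}$.

We use the following standard form of the Lieb-Robinson bound with unbounded
on-site terms, see \cite[Section~2]{NRSS} and \cite[Section~3]{NSY}. There are
absolute constants $C_0,v>0$ such that, under Assumption~\ref{ass}(1)--(2),
\begin{align}\label{eq:LR}
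    \norm{\tau_t(A)-\tau_t^S(A)}\leq C_0\norm A\,\e^{v|t|-k}
\end{align}
whenever $A$ is bounded and supported on at most three consecutive sites, and
$S$ contains all sites within distance $k$ of them. Time integrals of operators
are taken in the strong sense.

Fix $0<\delta\leq\min\{1,\Delta/2\}$, and let $m$ be an integer that is large in
terms of $\delta$. The symbol $\eta$ stands for any quantity bounded by
$C_1\e^{-c_1m}$, with $C_1,c_1>0$ depending only on $\delta$. Put
$r=\lfloor\delta m/(4\e v)\rfloor$ and $T=2\e r/\delta$, so that $vT\leq m/2$.
Define a probability density $f$ and its Fourier transform $g$ by
\begin{align*}
    f(t)=f(0)\Bigl(\frac{\sin(\delta t/(2r))}{\delta t/(2r)}\Bigr)^{2r},\qquad
    g(x)=\int_\R f(t)\e^{\ii tx}\dd t.
\end{align*}
The function $g$ is a multiple of the $2r$-fold convolution of the indicator of
$[-\delta/(2r),\delta/(2r)]$. So it is even, $0\leq g\leq g(0)=1$, and $g(x)=0$
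for $|x|\geq\delta$. We have $f(0)=(2\pi)^{-1}\int g\leq1$, and hence
$f(t)\leq(T/(\e|t|))^{2r}$. This gives the first of the estimates
\begin{align}\label{eq:filter}
    \int_{|t|>T}(1+|t|)f(t)\dd t\leq\eta,\qquad
    \int_\R g^2=2\pi\int_\R f^2\geq\frac\pi T\Bigl(\int_{-T}^Tf\Bigr)^2
    \geq\frac1{2T},
\end{align}
and the second follows from it by Plancherel and Cauchy-Schwarz.

The first lemma replaces the assumption that the left and right energies are
constant on the ground space. Each of them ranges over an interval of length
$2$, which is the origin of the number $4$ in the exponent.

\begin{lemma}\label{lem:energy}
There are bounded self-adjoint $\Theta_L,\Theta_R$, supported on $[j-2m,j]$ and
$[j+1,j+2m+1]$, such that
\begin{align*}
    M_L=H_{[1,j-m]}+\Theta_L,\qquad M_R=H_{[j+m+1,d]}+\Theta_R,\qquad M=M_L+M_R
\end{align*}
satisfy $\norm{[g(M-\omega),P]}\leq\eta$ for all $\omega\in\R$, and
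\begin{align*}
    \norm{\one(M_L<-\delta)P}+\norm{\one(M_R<-\delta)P}
    +\norm{\one(|M-2|>2+\delta)P}\leq\eta.
\end{align*}
\end{lemma}

Next we introduce one boundary operator for each possible value $\omega$ of $M$.

\begin{lemma}\label{lem:boundary}
Let $A_\omega=\int_\R f(t)\e^{\ii\omega t}\e^{\ii tH}\e^{-\ii tM}\dd t$ and
$Y_\omega=\one(M\leq\omega+\Delta-\delta)$. Then
\begin{align}\label{eq:exact}
    A_\omega^*A_\omega Y_\omega=g(M-\omega)\,P\,g(M-\omega).
\end{align}
There are contractions $\tilde A_\omega$, continuous in $\omega$ and supported on
$[j-3m,j+3m+1]$, with $\norm{A_\omega-\tilde A_\omega}\leq\eta$.
\end{lemma}

The identity \eqref{eq:exact} says nothing about values of $M$ above
$\omega+\Delta-\delta$. We suppress those with exponential weights.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\kappa>4/\Delta$. For every cut $j$ and
$l\geq1$ there are positive contractions $L,R$ supported on $[1,j]$ and
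$[j+1,d]$, and a positive $B$ supported on $[j-l,j+l]\cap[1,d]$, such that
\eqref{eq:upper} holds with $C,c>0$ depending only on $\Delta$ and $\kappa$.
\end{theorem}

\begin{proof}
Choose $\delta$ as above with $4+4\delta<\kappa(\Delta-\delta)$, and put
$m=\lfloor(l-1)/3\rfloor$. We may assume $m$ is large, since otherwise $B=0$
works after increasing $C$. For $\beta>0$ let
$\ell(x)=\e^{-\beta(x+\delta)}\one(x\geq-\delta)$, and define $L=\ell(M_L)$ and
$R=\ell(M_R)$. These are positive contractions with the required supports, and
\begin{align*}
    LR=\e^{-\beta(M+2\delta)}Q,\qquad
    Q=\one(M_L\geq-\delta)\one(M_R\geq-\delta).
\end{align*}
Put $\zeta=\int\e^{-\beta x}g(x)^2\dd x$. As $g$ is even, \eqref{eq:filter} gives
$\zeta\geq1/(2T)$. Let $\mu$ be the measure with density
$\zeta^{-1}\e^{\beta(\omega+2\delta)}$ on the real interval
$-2\delta\leq\omega\leq4+2\delta$. Its mass is at most
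$\Lambda=16T\e^{\beta(4+4\delta)}$. Define
\begin{align*}
    B=\int\tilde A_\omega^*\tilde A_\omega\dd\mu(\omega).
\end{align*}
Then $B\geq0$ has the required support, and $\norm B\leq\Lambda$.

Replacing $\tilde A_\omega$ by $A_\omega$ changes $BLR$ by at most
$\Lambda\eta$. Since
$\norm{(I-Y_\omega)LR}\leq\e^{-\beta(\omega+\Delta+\delta)}$, inserting
$Y_\omega$ in front of $LR$ under the integral changes it by at most
$16T\e^{-\beta(\Delta-\delta)}$. Now use \eqref{eq:exact}, and move $P$ to the
left by Lemma~\ref{lem:energy}, at a further cost $\Lambda\eta$. What remains is
\begin{align*}
    P\int g(M-\omega)^2LR\dd\mu(\omega)=Pw(M)Q,\qquad
    w(x)=\frac1\zeta\int_{-2\delta}^{4+2\delta}
    \e^{-\beta(x-\omega)}g(x-\omega)^2\dd\omega.
\end{align*}
Here $0\leq w\leq1$, and $w(x)=1$ for $|x-2|\leq2+\delta$. So
$\norm{P-Pw(M)Q}\leq\eta$ by Lemma~\ref{lem:energy}. Altogether, with
$C_2,c_1>0$ depending only on $\delta$,
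\begin{align*}
    \norm{P-BLR}\leq C_2m\bigl(\e^{-\beta(\Delta-\delta)}
    +\e^{\beta(4+4\delta)-c_1m}\bigr),\qquad
    \norm B\leq C_2m\,\e^{\beta(4+4\delta)}.
\end{align*}
Take $\beta=c_1m/(4+3\delta+\Delta)$, which makes the two error terms equal.
Choose $c'$ with $(4+4\delta)/\kappa<c'<\Delta-\delta$. The strict inequalities
absorb the factor $m$, so the error is at most $C\e^{-c'\beta}$ and
$\norm B\leq C\e^{\kappa c'\beta}$. This is \eqref{eq:upper} with
$c=c'c_1/(3(4+3\delta+\Delta))$.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:proof}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
If $p_1\perp p_2$ and $z=p_1+p_2$, then $(p_1,p_2,p_3)$ is a frame exactly when
$zp_3=p_3z=0$. This depends on $(p_1,p_2)$ only through $z$. Hence $\Pi_1$, and
likewise $\Pi_2$, preserves the functions supported on frames and the functions
supported on non-frames. We treat these two subspaces separately.

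\emph{Non-frames.} Here $\Pi_{12}=0$. The range of $\Pi_1$ is spanned by the
disjointly supported unit vectors $\Omega_z\otimes\delta_{p_3}$ with $zp_3\neq0$
or $p_3z\neq0$. Let $E$ be multiplication by the indicator of $p_2\perp p_3$.
Then $\Pi_2=\Pi_2E$, and $\norm{E(\Omega_z\otimes\delta_{p_3})}^2$ is the
probability that $p_2\perp p_3$ for a uniformly random frame $(p_1,p_2)$ with
sum $z$. If $zp_3\neq0$, then $p_2p_3=0$ forces $\ran p_1=\ran(zp_3)$. If
$p_3z\neq0$, then $p_3p_2=0$ forces $\ran p_2=\ker p_3\cap\ran z$. Each
$\ran p_i$, $i=1,2$, is uniform among the $q+1$ one-dimensional subspaces of
$\ran z$. Therefore $\norm{\Pi_2\Pi_1}\leq\norm{E\Pi_1}\leq(q+1)^{-1/2}$ on this
subspace.

\emph{Frames.} Both projections preserve $z=p_1+p_2+p_3$. Fix $z$ and identify
$\ran z$ with $\F_q^3$. For the uniform measure on the frames with sum $z$, the
operators $\Pi_1$ and $\Pi_2$ are the conditional expectations given $p_3$ and
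given $p_1$, and $\Pi_{12}$ is the expectation. The pair $(p_1,p_3)$ is a uniform
oriented edge of the graph defined by $\perp$ on the rank-one idempotents of
$\F_q^3$. This graph is regular of degree $q(q+1)$. So it suffices to show that
its adjacency matrix $\mathsf A$ has norm at most $(q+1)\sqrt q$ on functions of
mean zero.

Identify an idempotent with its range $x$ and kernel $y$, a non-incident point
and line of the projective plane. Let $\mathsf N$ be the point-line incidence
matrix. Then
\begin{align*}
    \mathsf A_{(x,y),(x',y')}=\mathsf N_{x,y'}\,\mathsf N_{x',y},
\end{align*}
so $\mathsf A$ is a submatrix of $\mathsf N\otimes\mathsf N^{\mathsf T}$, up to
the order of the columns. The matrix $\mathsf N\mathsf N^{\mathsf T}$ is $qI$
plus the all-ones matrix. Thus $\mathsf N$ has the simple singular value $q+1$,
with constant singular vectors, and all its other singular values equal
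$\sqrt q$. It follows that $\mathsf N\otimes\mathsf N^{\mathsf T}$ is a matrix
with constant entries plus a matrix of norm $(q+1)\sqrt q$. The same is then
true of $\mathsf A$, with no larger norm, and the constant part annihilates
functions of mean zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By Jordan's lemma, $\h^{\otimes3}$ is an orthogonal sum of subspaces invariant
under $\Pi_1$ and $\Pi_2$. Each is either one-dimensional, or a plane on which
the two are rank-one projections at an angle with cosine $\sigma\in(0,1)$. Since
$\Pi_{12}\leq\Pi_1,\Pi_2$, it vanishes on these planes, and
Lemma~\ref{lem:angle} gives $\sigma\leq q^{-1/2}$. On such a plane the commutator
has norm $\sigma\sqrt{1-\sigma^2}$, which proves the first claim.

Put $Q_i=I-\Pi_i$. On such a plane $Q_1+Q_2$ has eigenvalues $1\pm\sigma$. Hence,
on the whole space,
\begin{align*}
    Q_1Q_2+Q_2Q_1=(Q_1+Q_2)^2-(Q_1+Q_2)\geq-q^{-1/2}(Q_1+Q_2).
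\end{align*}
Products of non-adjacent $Q_i$ are positive. Summing gives
$K_k^2\geq(1-2q^{-1/2})K_k$, which is the gap.

Let $u\in\ker K_k$, so that $\Pi_iu=u$ for all $i$. Then $u$ is invariant under
adjacent transpositions, hence symmetric. It vanishes unless $p_1\perp p_2$, so
by symmetry it is supported on frames. There are no frames for $k>D$. For $k=D$,
regard $u$ as a function of an ordered basis of $\F_q^D$. It is invariant under
permuting the basis vectors, rescaling them, and adding a multiple of the first
to the second. These operations act transitively on bases, so $u$ is a multiple
of $\Omega$. Conversely, $\Pi_i\Omega=\Omega$ for all $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We have $\norm{\Phi_j}=1$. On a sector with $a\geq1$,
$[h_1,\Phi_1]=4[\Pi_a,\Pi_{a+1}]$ has norm at most $4q^{-1/2}\leq1$, and for
$a=0$ it vanishes. The right end is symmetric.

Apply Lemma~\ref{lem:gap} to \eqref{eq:sectors}. If $a+b<\nu-1$, the energy is at
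least $\Delta$. If $a+b>\nu-1$, there are more than $D$ particles, and by
\eqref{eq:param} the energy is at least
$2(1-2q^{-1/2})-\Delta(\nu-1)\geq\Delta$. If $a+b=\nu-1$, the kernel is spanned
by $\psi_a$, and all other eigenvalues are at least $2(1-2q^{-1/2})\geq\Delta$.

Without the right reservoir, both $\phi_a$ and $\psi_a$ reduce to the marginal of
$\Omega$ on $a+d$ particles, placed in
$\h^{\otimes a}\otimes\h^{\otimes d}\subset\mc F\otimes\h^{\otimes d}$. Without
the left reservoir, both $\phi_a$ and $\psi_{a+1}$ reduce to a marginal on
$d+\nu-2-a$ particles. Since $\Omega$ is symmetric, it does not matter which
particles are traced out. This proves (a).

The sector of $\phi_a$ contains no ground state. Finally,
$\Omega=|\mc X|^{-1/2}\sum_{p\in\mc X}\Omega_{I-p}\otimes\delta_p$ is a Schmidt
decomposition. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
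For $m\geq3$, write $H^{(m)}-2=\sum_{i=1}^{m-1}T_i^{(m)}$ as follows. On inner
bonds, $T_i^{(m)}=2(I-\Pi)\geq0$. On each of the two outer bonds,
\begin{align*}
    T_i^{(m)}=\bigoplus_{a=0,1}\bigl(2K_{a+2}-\tfrac a2-\tfrac34\bigr),
\end{align*}
where $a$ counts the particles in the adjacent reservoir. Its spectrum lies
between $-5/4$ and $11/4$.

Let $\mc K$ be the direct sum of the spaces of site $i$ of $H^{(m)}$, over all
labels $(m,i)$ with $m\geq3$ and $1\leq i\leq m$. Let $3\Phi$ act as $T_i^{(m)}$
on the label pair $((m,i),(m,i+1))$, and as $3I$ on all other pairs, which we
call mismatched. Then $\norm\Phi\leq1$.

The operator $3\sum_j\Phi_j$ preserves the labels of all $d$ sites. Fix them and
cut the chain at the mismatched bonds into $k$ runs. A complete run
$(m,1),\ldots,(m,m)$ carries $H^{(m)}-2\geq-2$. Any other run contains at most
one outer bond and has energy at least $-5/4$. If $k\geq2$, the total energy is
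at least $-2k+3(k-1)\geq-1$. Thus the spectrum below $-5/4$ comes only from the
labels $(d,1),\ldots,(d,d)$, where the operator is $H^{(d)}-2$. Its gap is
therefore at least $1/2$, and we divide by $3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
The unitary $U$ acts only on the inner reservoirs and the qubits. It therefore
commutes with all terms of the uncoupled Hamiltonian except $h_j$ and $h_{j+1}$.
Hence $H$ is the uncoupled Hamiltonian conjugated by $U$. Since $\Delta<1$, it
has gap $\Delta$, with ground states
$U(\psi_a\otimes\tilde\psi_b\otimes|00\rangle)$, $0\leq a,b<\nu$. We have
$\norm{h_j},\norm{h_{j+1}}\leq3\nu$ and $\norm{U-I}\leq\alpha$. Thus
$\norm{\Phi_j}\leq12\nu\alpha\leq1$, and the commutators of $\Phi_j$ with $h_j$
and $h_{j+1}$ have norm at most $72\nu^2\alpha=1$.

(a) If $X$ is supported on $[2,d]$, then neither $U^*XU$ nor $WXW$ acts on the
reservoir at site $1$. If $X$ is supported on $[1,j]$, then $WXW$ does not act on
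the reservoir at site $j$. Apply Lemma~\ref{lem:chain}(a).

(b) An operator supported on $[2,d-1]$ preserves the particle numbers $(a,b)$ of
the outer reservoirs, and each pair $(a,b)$ belongs to exactly one of the ground
states above. This gives the first claim. The reduced density operator $\rho$ of
$\Xi_a$ has norm $1/|\mc X|$ by Lemma~\ref{lem:chain}(b). Hence
$\norm{PX\Xi_a}^2=\tr(PX\rho X^*)\leq\nu^2\norm X^2/|\mc X|$.

(c) Let $\pi\in\{\pi_j,\pi_{j+1}\}$ be on the same side as $X$, so that it
commutes with $Y$. We have $\pi\xi=\sin\alpha\,\xi'$ and $\pi\xi'=\xi'$.
Therefore
\begin{align*}
    \sin\alpha\,\norm{Y\xi'}^2=\inp{\xi'}{Y\pi\xi}=\inp{\xi'}{Y\xi}
    =\inp{\xi'}{XY\xi}+\inp{(I-X)\xi'}{Y\xi},
\end{align*}
and Cauchy-Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Write $S=LR$. Taking adjoints gives $\norm{P-SB}\leq\varepsilon$. Fix $a$, and
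let $\gamma\in[0,\norm B]$ be the smallest number with
$\norm{\one(|B|\leq\gamma)\Psi_a}\geq\theta$. Then
$\norm{\one(|B|<\gamma)\Psi_a}\leq\theta$.

Let $E=\one(|B|\leq\gamma)$ and $F=\one(|S|<s)$ with $s>0$. By
Lemma~\ref{lem:double}(b), $PE\Psi_a=\norm{E\Psi_a}^2\Psi_a$. Hence
\begin{align*}
    \norm{E\Psi_a}^2\norm{F\Psi_a}
    \leq\norm{FSBE\Psi_a}+\varepsilon\norm{E\Psi_a}
    \leq(s\gamma+\varepsilon)\norm{E\Psi_a},
\end{align*}
so $\norm{F\Psi_a}\leq s\gamma/\theta+\theta$. Since $F=I$ for $s=2$, this
excludes $\gamma=0$. The choice $s_a=\theta^2/\gamma$ gives the first estimate.

Now let $a\geq1$ and $\chi=B^{-1}\one(|B|\geq\gamma)\Xi_{a-1}$, with the inverse
taken on the indicated spectral subspace. By Lemma~\ref{lem:double}(a),
$\norm{\Xi_{a-1}-B\chi}=\norm{\one(|B|<\gamma)\Psi_a}\leq\theta$. We have
$\norm\chi\leq1/\gamma$, and $\norm{P\chi}\leq\varepsilon/\gamma$ by
Lemma~\ref{lem:double}(b). Thus $\norm{SB\chi}\leq2\varepsilon/\gamma$, and
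\begin{align*}
    \norm{\one(|S|>\varrho s_a)\Xi_{a-1}}
    \leq\theta+\frac{2\varepsilon}{\gamma\varrho s_a}=2\theta.
\end{align*}
This is the second estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We construct $M_L$; the right side is symmetric. Let $s=j-m$ and
$H_L=H_{[1,s]}-E_L$, where $E_L$ is the bottom of the spectrum of $H_{[1,s]}$.
Write $H=H_L+H'+\Phi_s$ with $H'$ supported on $[s+1,d]$, and let $E'$ be the
bottom of the spectrum of $H'$. Testing $H\geq0$ on product vectors gives
$E'\geq-1$. For a unit ground state $\psi$ it follows that
\begin{align*}
    0\leq\inp\psi{H_L\psi}=-\inp\psi{H'\psi}-\inp\psi{\Phi_s\psi}\leq2.
\end{align*}
So $G_L=PH_LP$ satisfies $0\leq G_L\leq2P$.

The operator $\Gamma=\ii[\Phi_s,H_L]=\ii[\Phi_s,h_s+\Phi_{s-1}]$ is self-adjoint,
has norm at most $4$, and is supported on $[s-1,s+1]$. Since $H_L$ and $H'$ act
on different factors, every $\xi\in\mc D(H)$ satisfies
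\begin{align*}
    \inp{H\xi}{H_L\psi}=\inp{H\xi}{H_L\psi}-\inp{H_L\xi}{H\psi}
    =\inp\xi{[\Phi_s,H_L]\psi}.
\end{align*}
Hence $H_L\psi\in\mc D(H)$ and $\ii HH_L\psi=\Gamma\psi$. Consequently
$\int_0^t\tau_u(\Gamma)\psi\dd u=(\e^{\ii tH}-I)H_L\psi$. For an interval $S$,
define the bounded self-adjoint operator
\begin{align*}
    \Theta^S=\int_\R f(t)\int_0^t\tau_u^S(\Gamma)\dd u\dd t.
\end{align*}
As $g(H)=P$, we obtain $(H_L+\Theta^{[1,d]})P=g(H)H_LP=G_L$. Use \eqref{eq:LR}
with $k=m-1$ for $|t|\leq T$, and \eqref{eq:filter} for $|t|>T$. This gives
$\norm{\Theta^{[1,d]}-\Theta^{[j-2m,j]}}\leq\eta$. With
$\Theta_L=\Theta^{[j-2m,j]}-E_L$ we thus have $\norm{M_LP-G_L}\leq\eta$. Adding
the right side, $\norm{MP-G}\leq\eta$, where $G=G_L+G_R$ and $0\leq G\leq4P$.

Duhamel's formula gives $\norm{\e^{\ii tM}P-\e^{\ii tG}P}\leq|t|\norm{MP-G}$.
Together with its adjoint, and since $G$ commutes with $P$, this yields
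$\norm{[\e^{\ii tM},P]}\leq|t|\eta$. Integrating against
$f(t)\e^{-\ii\omega t}$, with $\int|t|f\leq T+\eta$, proves the commutator bound.

Finally, let $Y=\one(|M-2|>2+\delta)$. Then
\begin{align*}
    (2+\delta)\norm{YP}\leq\norm{Y(M-2)P}\leq\norm{YP(G-2P)}+\eta
    \leq2\norm{YP}+\eta,
\end{align*}
so $\norm{YP}\leq\eta$. The same argument with $1$ in place of $2$ applies to
$M_L$ and $M_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Since $P\e^{\ii tH}=P$ and $g$ is even, $PA_\omega=Pg(M-\omega)$. Next,
\begin{align*}
    (I-P)A_\omega Y_\omega=\int_\R f(t)\e^{\ii\delta t}\,
    \bigl[(I-P)\e^{\ii t(H-\Delta)}\bigr]
    \bigl[\e^{\ii t(\omega+\Delta-\delta-M)}Y_\omega\bigr]\dd t.
\end{align*}
Both brackets extend to contractions that are analytic in the upper half-plane
and strongly continuous up to the real axis. The function
$f(t)\e^{\ii\delta t}$ is entire and $\mc O(|t|^{-2})$ in that half-plane. By
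Cauchy's theorem the integral vanishes. As $\delta\leq\Delta-\delta$, we have
$g(M-\omega)Y_\omega=g(M-\omega)$, and so $A_\omega Y_\omega=Pg(M-\omega)$.
Multiplying by $A_\omega^*$ and using $A_\omega^*P=g(M-\omega)P$ proves
\eqref{eq:exact}.

Regard $Z=[j-2m,j+2m+1]$ as a single site. Then $H$ and $M$ both satisfy
Assumption~\ref{ass}(1)--(2), and they differ only in the on-site term at $Z$.
Let $V=\Phi_{j-3m-1}+\Phi_{j+3m+1}$, $H^\circ=H-V$ and $M^\circ=M-V$. In
$\e^{\ii tH^\circ}\e^{-\ii tM^\circ}$ the evolutions of the two outer pieces
cancel. Hence
\begin{align*}
    \tilde A_\omega=\int_\R f(t)\e^{\ii\omega t}
    \e^{\ii tH^\circ}\e^{-\ii tM^\circ}\dd t
\end{align*}
is a contraction supported on $[j-3m,j+3m+1]$, and it is continuous in $\omega$.

For $X\in\{H,M\}$, the unitary $U_X(t)=\e^{-\ii tX^\circ}\e^{\ii tX}$ solves
$U_X'=\ii V_XU_X$ strongly, where $V_X(t)=\e^{-\ii tX^\circ}V\e^{\ii tX^\circ}$.
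The sites within distance $m-1$ of either bond in $V$ lie outside $Z$. Applying
\eqref{eq:LR} to $H^\circ$ and to $M^\circ$ therefore gives
$\norm{V_H(t)-V_M(t)}\leq4C_0\e^{v|t|-m+1}$. By Duhamel's formula,
$\norm{U_H(t)-U_M(t)}\leq\eta$ for $|t|\leq T$. Since
\begin{align*}
    \e^{\ii tH}\e^{-\ii tM}=\e^{\ii tH^\circ}U_H(t)U_M(t)^*\e^{-\ii tM^\circ},
\end{align*}
the unitaries defining $A_\omega$ and $\tilde A_\omega$ differ by at most $\eta$
for $|t|\leq T$. The remaining times contribute at most $\eta$ by
\eqref{eq:filter}.
\end{proof}

\end{document}
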